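# Perceptron capacity for deterministic correlated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinzato and Kabashima predicted the Gardner volume of a perceptron whose pattern matrix has Haar-distributed singular vectors. We show that the patterns need not be random. For a deterministic pattern matrix and random labels, their formula holds for all regular log-concave priors and activations if and only if the matrix satisfies a fourth-moment delocalization condition. With an additional coherence bound, we prove the formula for error-free classification at every pattern ratio below capacity, and we determine the maximal margin. These results apply to explicit tight frames. An example shows that the criterion does not extend to binary weights.

## 1. Introduction

The storage problem of the perceptron is a meeting point of learning theory and the statistical mechanics of disordered systems. Cover [2] counted the separable labelings of points in general position. Gardner [3] computed the volume of the solution space for independent patterns, and Shcherbina and Tirozzi [4] proved her formula.

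Measured data rarely have independent entries. Shinzato and Kabashima [1] therefore allowed the pattern matrix an arbitrary spectrum, with Haar-distributed singular vectors. They derived, non-rigorously, a replica symmetric (RS) formula for the volume, Thouless–Anderson–Palmer (TAP) equations, and the capacity $2c$ of spherical weights, where $c$ is the relative rank. For this ensemble, convex optimization was analysed rigorously in [5]. A recent preprint [6] gives a variational formula for spherical weights and any bounded continuous activation. These results rely on random patterns. However, when one tests whether labels are unrelated to a given data set, only the labels are random.

We determine the fixed pattern matrices for which the formula of [1] is correct in the log-concave case. Theorem 1 gives a necessary and sufficient condition. Theorem 2 treats classification without a single error, which a vanishing fraction of the patterns could spoil.

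Section 2 sets up the problem, and section 3 states and proves the results. The closest work on nearly deterministic matrices concerns iterative algorithms [7–9], regularized least squares [10], and quadratic spin models under a rapid-mixing assumption [11]. Those papers give sufficient conditions, typically entrywise bounds $N^{-1/2+o(1)}$, and do not treat the Gardner volume. We borrow stochastic localization [12], incremental message passing [13], the divergence-free messages of [14,15], the monotonicity argument for forward–backward equations [16], and Maurey's sampling argument as used in [17]. Lemma A.1 is related to the freeness results of [18]. Section 4 gives examples, section 5 summarizes, and two technical proofs are placed in the appendices.

## 2. Problem definition

Let $X=X_N$ be a deterministic $p\times N$ matrix, whose rows are the patterns divided by $\sqrt N$. We assume that $p/N\to\alpha\in(0,\infty)$, that $\|X\|\le K$, and that the spectrum of $X^TX$ converges weakly to $\rho\ne\delta_0$. Here $K\ge1$ is a constant large enough for all our assumptions. Put $c=1-\rho(\{0\})$ and $\Sigma=XX^T$, and let $\nu$ be the limiting spectrum of $\Sigma$. Averages over $\rho$ are written $\langle\cdot\rangle_\rho$.

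For independent uniform labels $y_\mu=\pm1$, the Gardner volume is
$$V=\int\prod_{i=1}^NP(w_i)\prod_{\mu=1}^p\mathcal I\big(y_\mu(Xw)_\mu\big)\,dw .$$
We call $(P,\mathcal I)=(e^{-U_1},e^{-U_2})$ *regular* if $P$ is an even probability density, each $U_k'$ is Lipschitz, and almost everywhere
$$\ell_k\le U_k''\le K,\qquad \ell_1=1/K,\quad \ell_2=0 .$$
Gaussian priors with logistic or probit activations are regular. Error-free classification corresponds to $\mathcal I(x)=\mathbf 1\{x>\kappa\}$. For Gaussian $P$ and $\kappa=0$, this $V$ is the volume for spherical weights.

The Haar assumption is replaced by the following condition.

**(D)** For each $j\ge1$, the sum of the fourth powers of the entries is $o(N)$ for each of the matrices
$$\Sigma^j-\alpha^{-1}\langle\lambda^j\rangle_\rho I,\qquad (X^TX)^j-\langle\lambda^j\rangle_\rho I,\qquad X(X^TX)^{j-1}.$$

We write **(D₀)** for this condition on the first matrix alone. No rate is required.

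Duplicating one pattern preserves (D), but makes error-free classification impossible with probability at least $1/2$. For that problem we also assume:

**(H)** Either (i) $\Sigma_{\mu\mu}\ge1/K$ and $|\Sigma_{\mu\mu'}|\le K/\sqrt p$ for all $\mu\neq\mu'$, or (ii) $|X^Tz|\ge|z|/K$ for every $z$ with at most $p/K$ nonzero entries.

## 3. Analysis

### 3.1. The replica symmetric formula and main results

Index $k=1$ refers to weights and $k=2$ to patterns, with $\alpha_1=1$ and $\alpha_2=\alpha$. Operations on pairs are componentwise. For $\Lambda_1>0$ and $\Lambda_2\ge0$, define
$$\chi_k=\frac1{\alpha_k}\frac{\partial}{\partial\Lambda_k}\langle\ln(\Lambda_1+\Lambda_2\lambda)\rangle_\rho,\qquad a=\frac1\chi-\Lambda,\qquad S=\Big(\frac{\partial a_k}{\partial\Lambda_l}\Big)_{k,l}.$$
Let
$$\phi_1(a,h)=\ln\int P(x)e^{-ax^2/2+hx}dx,\qquad \phi_2(a,h)=\ln\int\mathcal I(yx)e^{-ax^2/2+hx}dx .$$
Primes denote derivatives in $h$. With $h_k\sim\mathcal N(0,s_k)$ and an independent uniform sign $y$, the RS equations for $(\Lambda,s)$ are
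$$\mathbb E\,\phi''(a,h)=\chi,\qquad s=S\,\mathbb E\eta^2,\qquad\text{where }\ \eta=\phi'(a,h)/\chi-h. \tag{1}$$
The RS free energy is
$$\Phi=\frac12\Big\langle\ln\frac{2\pi}{\Lambda_1+\Lambda_2\lambda}\Big\rangle_\rho+\sum_k\alpha_k\Big[\mathbb E\phi_k(a_k,h_k)-\frac{s_k\chi_k}2-\frac12\ln(2\pi\chi_k)\Big]. \tag{2}$$
This is the formula of [1] after the change of variables
$$(\chi_w,\hat\chi_w,\hat q_w)=(\chi_1,a_1,s_1),\qquad(\chi_u,\hat\chi_u,\hat q_u)=(a_2\Lambda_2\chi_2,\ 1/a_2,\ s_2/a_2^2),$$
with their $(\Lambda_x,\Lambda_y)$ equal to $(\Lambda_1,1/\Lambda_2)$.

**Theorem 1.** *For each regular pair, (1) has exactly one solution. The following are equivalent:*

1. *Condition (D) holds.*
2. *For every regular pair, $N^{-1}\ln V\to\Phi$ in probability.*

*If only Gaussian priors are considered, the equivalence holds with (D₀) in place of (D).*

For $r>0$, let $\psi$ and $\psi^2S_r$ be the mean and variance of $r\lambda/(1+r\lambda)$ under $\nu$. Let $g$ be standard Gaussian, and define $b$ by $\mathbb P(g<b)=\psi$. Consider the following equation for $r$, and the associated value $\mathcal E$:
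$$S_r\big[\mathbb E(b-g)_+^2-\psi^2\big]=(1-\psi)^2,\qquad \mathcal E=\frac{\alpha r(1-\psi)}{\psi b}\,\mathbb E(b-g)_+ . \tag{3}$$
If $\nu=\delta_\lambda$, set $\mathcal E=\alpha/\lambda$ instead.

**Theorem 2.** *Assume (D₀), (H) and $\alpha<2c$.*

(a) *Unless $\nu$ is a point mass, (3) has a solution with $b>0$. For any such solution, and also when $\nu$ is a point mass,*
$$\max_{|w|^2=N}\ \min_\mu\ y_\mu(Xw)_\mu\to\mathcal E^{-1/2}\quad\text{in probability}.$$

(b) *Let $P$ be a regular prior, and assume (D) unless $P$ is Gaussian. Let $\mathcal I(x)=\mathbf 1\{x>\kappa\}$ with $\kappa\in\mathbb R$. The solutions of (1) for $\mathcal I_\varsigma(x)=e^{-(\kappa-x)_+^2/\varsigma}$ stay bounded as $\varsigma\downarrow0$. Every limit point solves (1) for $\mathcal I$, and $N^{-1}\ln V$ converges in probability to its value (2).*

The range of $\alpha$ is sharp. If $\operatorname{rank}X=cN+o(N)$ and $\alpha>2c$, Cover's upper bound [2] shows that the labels are not separable, with probability tending to one.

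For Gaussian $P$, and in Theorem 2(a), only $\Sigma$ matters. Section 4.1 shows that (D₀) for $X$ implies (D) for $XO$, with a suitable orthogonal $O$. We may therefore assume (D) throughout the direct proofs.

### 3.2. Stability of the RS equations

Call the $n=N+p$ weights and patterns *sites*, of classes 1 and 2. A pair is identified with the diagonal matrix that is constant on each class. Let $\mathcal A$ be the algebra of matrix sequences
$$M=\begin{pmatrix}f_1(X^TX)&f_3(X^TX)X^T\\ Xf_4(X^TX)&f_2(\Sigma)\end{pmatrix},$$
with continuous $f_j$ independent of $N$. Put $\overline M=(\int f_1d\rho,\int f_2d\nu)$. Define
$$A=\begin{pmatrix}I\\X\end{pmatrix},\qquad L=\operatorname{range}A,\qquad G=A(A^T\Lambda A)^{-1}A^T,\qquad R=\chi^{-1}G-I .$$
Then $G$ maps into $L$, and $\Lambda G-I$ maps into $L^\perp$. Also $\overline G=\chi$ and $\overline R=0$. Differentiating $\overline G$ gives
$$Sv=\overline{RvR^T}, \tag{4}$$
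so $S$ has nonnegative entries. The definitions further give
$$S\Lambda=a,\qquad \sum_k\alpha_k\Lambda_k\chi_k=1,\qquad a_1\ge0,\qquad a_2\ge\Lambda_1/K^2,$$
and the matrix $(\alpha_k\chi_k^2S_{kl})$ is symmetric.

The Brascamp–Lieb and Cramér–Rao inequalities give $(\tau+K)^{-1}\le\phi''(\tau,h)\le(\tau+\ell)^{-1}$. This is how the next lemma will be applied.

**Lemma 1.** *Let $t\ge0$. Suppose that $Y$ has mean $\chi$ and values in $[(a+t+K)^{-1},(a+t+\ell)^{-1}]$. Then $t+\ell\le\Lambda\le t+K$, and $\theta=\operatorname{Var}Y/\chi^2$ satisfies $\|(S\theta)^j\|\le Cq^j$ with $q<1$. The constants are uniform for bounded $t$.*

*Proof.* The first claim follows from $\chi=1/(a+\Lambda)$. A variable in $[l_-,l_+]$ with mean $\chi$ has variance at most $(l_+-\chi)(\chi-l_-)$. Hence
$$\theta\le\frac{\Lambda-t-\ell}{a+t+\ell}\cdot\frac{t+K-\Lambda}{a+t+K}.$$
Since $a+\ell\ge K^{-3}$, the second factor is at most $q=K/(K+K^{-3})$. Thus $\theta\le K^3\Lambda$ and $\theta S\Lambda=\theta a\le q\Lambda$. It follows that $(S\theta)^{j+1}\mathbf 1\le K^3q^jS\Lambda$. ∎

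*Existence of a solution.* Apply Brouwer's theorem on $\{\ell\le\Lambda\le K,\ 0\le s\le s_*\}$ to the map
$$(\Lambda,s)\mapsto\big(1/\mathbb E\phi''-a,\ \min(s_*,S\,\mathbb E\eta^2)\big).$$
At a fixed point, $\mathbb E\phi''=\chi$. Under the law reweighted by $h^2/s$, the slope $Y=(\phi'(h)-\phi'(0))/h$ has mean $\chi$, by Gaussian integration by parts. If $s_k=0$, take $Y_k=\chi_k$. Then $\mathbb E(\eta(h)-\eta(0))^2=\theta s$, with $\theta$ as in Lemma 1, and so $s\le(1+\varepsilon)S\theta s+C_\varepsilon$. Choosing $(1+\varepsilon)q<1$ bounds $s$ independently of $s_*$. For large $s_*$, the fixed point therefore solves (1).

*Entropy form.* Let $\pi_k$ be the probability measure proportional to the integrand of $\phi_k$, and let $\operatorname{Ent}$ denote differential entropy. With $U_2$ evaluated at $yx$, a solution of (1) satisfies
$$\Phi=\mathcal H-\sum_k\alpha_k\mathbb E\pi_k(U_k),\qquad \mathcal H=\frac12\Big\langle\ln\frac{2\pi e}{\Lambda_1+\Lambda_2\lambda}\Big\rangle_\rho+\sum_k\alpha_k\Big[\mathbb E\operatorname{Ent}\pi_k-\frac12\ln(2\pi e\chi_k)\Big]. \tag{5}$$
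To check this, put $m=\phi'$ and $v=\mathbb E\eta^2$. Then $\operatorname{Ent}\pi-\pi(U)=\phi+\frac a2(m^2+\phi'')-hm$, while $\mathbb Ehm=s\chi$ and $\mathbb Em^2=\chi^2(s+v)$. Now use $\sum\alpha_ka_k\chi_k=\alpha$ and
$$\sum_k\alpha_k(a_k\mathbb Em_k^2-s_k\chi_k)=\sum_k\alpha_k\chi_k^2(a_kv_k-\Lambda_ks_k)=0 .$$
The last equality follows from $a=S\Lambda$, $s=Sv$ and the symmetry of $(\alpha_k\chi_k^2S_{kl})$.

### 3.3. Coupling the sites

For random vectors and matrices, $\|M\|_q^q$ denotes $n^{-1}$ times the expected sum of the $q$-th absolute powers of the entries. Bounds in these norms are understood after taking $\limsup_{N\to\infty}$.

Let $I$ be a finite union of disjoint compact time intervals. On $I$, suppose we are given:

- matrices $R(t)\in\mathcal A$ with $\overline R=0$, continuous in operator norm uniformly in $N$, with $S(t)$ defined by (4);
- for each class, a continuous function $\sigma(t)\ge0$;
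- for each class, $L^4$-continuous processes $D(t)$ and $J(t)$ adapted to a planar Brownian motion $(\beta,\gamma)$, with $D$ bounded.

With $\theta=\mathbb ED^2$, assume that
$$\mathbb ED=0,\qquad\|(S\theta)^j\|\le Cq^j\ \ (q<1),\qquad\sigma^2=S(\theta\sigma^2+\mathbb EJ^2). \tag{6}$$
Write $d\eta=D\sigma\,d\gamma+J\,d\beta$. Each site evaluates these processes on its own pair $(\beta_i,\gamma_i)$.

**Proposition 2.** *Assume (D), and let $\varepsilon>0$. There is an $n$-dimensional process $\gamma$, adapted to a $2n$-dimensional Brownian motion $(\beta,\beta')$, with these properties.*

1. *Each $(\beta_i,\gamma_i)$ is a standard planar Brownian motion in this filtration.*
2. *The error satisfies $\|\int_I(\sigma\,d\gamma-R\,d\eta)\|_2\le\varepsilon$.*
3. *Class averages of any fixed square-integrable functional of $(\beta_i,\gamma_i)$ converge in probability to its mean.*
4. *If $R$ is constant on a component $I'$ of $I$, there is $\tilde\eta$ with $\|\tilde\eta-\int_{I'}d\eta\|_2\le\varepsilon$ and*
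$$\|\tilde\eta\|_4^2+\|R\tilde\eta\|_4^2\le1+C\int_{I'}\max_k\big(\sigma_k^2+(\mathbb EJ_k^4)^{1/2}\big)dt,$$
*where $C$ depends only on the bound on $D$.*

The proof is in Appendix A. We first use the proposition to reveal the labels continuously. Weight sites receive dummy labels.

**Lemma 3.** *Let $R\in\mathcal A$ with $\overline R=0$, let $\eta_k(h,y)$ be Lipschitz in $h$, and let $h_k\sim\mathcal N(0,s_k)$. Suppose that $\mathbb E\eta=\mathbb E\eta'=0$ and $s=S\,\mathbb E\eta^2$, and that $S\operatorname{diag}(\mathbb E\eta'^2)$ has spectral radius less than one. Then Proposition 2 produces independent uniform labels, fields $h_i$ with $(h_i,y_i)$ of the prescribed law, and a vector $\tilde\eta$, such that*
$$\|h-R\eta\|_2+\|\tilde\eta-\eta\|_2\le\varepsilon,\qquad\|\tilde\eta\|_4+\|R\tilde\eta\|_4\le C .$$
*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* Set $y=\operatorname{sgn}\beta(1)$, $y_t=\mathbb E[y|\mathcal F_t]$ and $\omega(t)=\mathbb Ey_t^2=\frac2\pi\arcsin t$. Write $\eta=\eta^0(h)+y\eta^1(h)$. For a scalar Brownian motion $W$ and $0\le r\le s$, let $f_j(r)=\mathbb E\big(\mathbb E[\eta^j(W_s)|W_r]\big)^2$. These functions are $C^1$ and nondecreasing, with
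$$f_0(0)=0,\qquad f_0(s)+f_1(s)=\mathbb E\eta^2,\qquad f_0'+f_1'\le\mathbb E\eta'^2 .$$
For $\omega\in[0,1]$, the map $r\mapsto S(f_0(r)+\omega f_1(r))$ is therefore a contraction of $[0,s]$ in a weighted maximum norm. Its fixed point $r(\omega)$ is $C^1$ and nondecreasing, with $r(0)=0$ and $r(1)=s$.

Put $\sigma^2=\frac d{dt}r(\omega(t))$, $h=\int_0^1\sigma\,d\gamma$ and $\eta(t)=\mathbb E[\eta(h,y)|\mathcal F_t]$. Then $d\eta=D\sigma\,d\gamma+J\,d\beta$, where
$$D=\mathbb E[\eta'|\mathcal F_t],\qquad J=\frac{\partial y_t}{\partial\beta}\,\mathbb E[\eta^1(h)|\mathcal F_t].$$
We have $\mathbb ED=0$ and $\mathbb ED^2\le\mathbb E\eta'^2$. Differentiating $r(\omega(t))=S\,\mathbb E\eta(t)^2$ gives the last identity of (6). Moreover, $\sigma^2+(\mathbb EJ^4)^{1/2}\le C(1-t)^{-3/4}$, which is integrable.

Apply Proposition 2 on $[0,1-\delta]$. For any coupling, the increments of $h$ and $\eta$ over $[1-\delta,1]$ tend to zero in $\|\cdot\|_2$ as $\delta\to0$. ∎

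### 3.4. Sufficiency of delocalization

Fix any solution of (1). Lemma 3 applies to it: $\mathbb E\eta=0$ by symmetry, $\mathbb E\eta'=0$ by (1), and stability follows from Lemma 1. We reset the clock to zero after the labels are revealed, and continue the coupling on $[0,T]$.

*The one-site process.* Draw $x$ from $\pi_k$ and observe it through a Gaussian channel with signal-to-noise ratio $\tau-a_k(0)$. The posterior has the form of $\pi_k$, with parameters $(\tau,H)$. Its expected variance $\operatorname{mmse}_k(\tau)=\mathbb E\phi_k''(\tau,H)$ is $C^1$, with derivative $-\mathbb E\phi_k''^2$. Continue the given solution in $t$ by
$$a=a(\Lambda),\qquad\Lambda=1/\operatorname{mmse}(a+t)-a .$$
Put $\theta=\mathbb E\phi''^2/\chi^2-1$. By Lemma 1, $I-S\theta$ has a nonnegative inverse, bounded for bounded $t$. The implicit function theorem gives a $C^1$ solution for all $t\ge0$, with
$$\dot a=S(1+\theta+\theta\dot a)\ge0. \tag{7}$$
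To start at $t=0$, extend $\operatorname{mmse}$ linearly to the left. The extension is never used, because $\tau=a+t$ increases.

With $\sigma^2=\dot a$, represent the observation by its innovations:
$$dH=\dot\tau\,m\,dt+d\beta+\sigma\,d\gamma,\qquad H(0)=h,\qquad m=\phi'(\tau,H),\qquad u=H-\tau m .$$
Then $m$ is the posterior mean of $x$, and $u$ is the posterior mean of the derivative of the site potential. Both are martingales, and $dm=\phi''(d\beta+\sigma\,d\gamma)$. Define $d\eta=dm/\chi-\sigma\,d\gamma$. This corresponds to $D=\phi''/\chi-1$ and $J=1+D$, so (7) gives (6).

Apply Proposition 2 to the label interval and to $[0,T]$ together. Let
$$z=u+\int_0^tr\,dm(r)-\beta,\qquad de=\sigma\,d\gamma-R\,d\eta .$$
Then $dz=\sigma\,d\gamma-a\,dm$, and
$$dm=G\,d\eta+\chi\,de,\qquad dz=(\Lambda G-I)\,d\eta+\Lambda\chi\,de .$$
The same identities hold at time zero without differentials, with $e(0)=h-R\eta$. Hence $m(T)$ is within $C\varepsilon$ of $L$, and $z(T)$ is within $C\varepsilon$ of $L^\perp$, in $\|\cdot\|_2$.

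*The true process.* Let $\mathcal U(x)$ be the sum of the site potentials at $x=Aw$. On $L$, define
$$\mu_t\propto e^{-\mathcal U(x)+Y_t\cdot x-t|x|^2/2},\qquad dY=m^*dt+d\beta,\qquad Y_0=0,$$
where $m^*=\mu_t(x)$, and put $u^*=\mu_t(\nabla\mathcal U)$. This is the stochastic localization of the Gibbs measure $\mu_0$, so $m^*$ and $u^*$ are martingales. We have $m^*\in L$, and integration by parts gives
$$z^*:=u^*+\int_0^tr\,dm^*(r)-\beta=u^*+tm^*-Y\in L^\perp .$$
Strong convexity gives $\mu_0(|x|^2)\le Cn$ for all labels.

*Comparison.* Let $\delta$ denote the difference between the true and one-site processes. At time $T$, the near orthogonality of $\delta z$ and $\delta m$ gives
$$\mathbb E\,\delta u\cdot\delta m+\mathbb E\int_0^Tt\,d\langle\delta m\rangle_t=\mathbb E\,\delta z\cdot\delta m\le C_T\varepsilon n .$$
The quadratic variation term is nonnegative. All coordinate variances at time $T$ are at most $1/T$, so
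$$\|\delta u-(\nabla\mathcal U(m^*)-\nabla\mathcal U(m))\|_2\le 2K/\sqrt T .$$
Let $\delta m_w$ be the weight block of $\delta m$. Convexity gives $(\nabla\mathcal U(m^*)-\nabla\mathcal U(m))\cdot\delta m\ge|\delta m_w|^2/K$. Also $|\delta m|\le C|\delta m_w|+C\operatorname{dist}(m,L)$. Combining these bounds,
$$\|\delta m(t)\|_2^2+\|\delta u(t)\|_2^2\le C/T+C_T\varepsilon\qquad(0\le t\le T). \tag{8}$$
This holds first at $t=T$, and then for smaller $t$ by the martingale property.

The variance bound at time $T$ also gives
$$\begin{aligned}\mathbb E\operatorname{Var}_{\mu_t}x_i&=\mathbb E(m_i^*(T)-m_i^*(t))^2+O(1/T),\\ \mathbb E\operatorname{Cov}_{\mu_0}(x_i,\partial_i\mathcal U)&=\mathbb E[m_i^*(T)u_i^*(T)-m_i^*(0)u_i^*(0)]+O(1/T),\\ \mathbb E\mu_0(\mathcal U)&=\mathbb E\,\mathcal U(m^*(T))+O(n/T).\end{aligned}$$
The same identities hold for the one-site processes. The left sides do not depend on the coupling. Let $N\to\infty$, then $\varepsilon\to0$, then $T\to\infty$.

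The energy $\mathbb E\mu_0(\mathcal U)/N$ converges to the energy in (5). The class averages of the first two quantities converge to $\chi(t)$ and $1-a(0)\chi(0)$. Those of $\mathbb E(u_i^*+a_im_i^*)^2$ at time zero converge to $s$. These limits determine $(\Lambda,s)$. Since sequences satisfying (D) exist by section 4.1, the solution of (1) is unique. We also obtain the TAP equations of [1] in the form $\|m^*-\phi'(a,u^*+am^*)\|_2\to0$ at time zero.

*Entropy.* Measure the entropy of $\mu_t$ in the coordinates $w$. The information–MMSE identity [19] states that
$$\tfrac d{dt}\mathbb E\operatorname{Ent}\mu_t=-\tfrac12\mathbb E\operatorname{tr}\operatorname{Cov}_{\mu_t}(x).$$
Define $\mathcal H(t)$ by (5) with the time-$t$ parameters. The same identity for one site gives
$$\dot{\mathcal H}=\tfrac12\sum_k\alpha_k\chi_k\big[-\dot\Lambda_k-\dot\tau_k+(\dot a_k+\dot\Lambda_k)\big]=-\tfrac12\sum_k\alpha_k\chi_k .$$
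If a potential has Hessian between $M_-$ and $M_+$, its Gibbs entropy lies between those of the Gaussians with precisions $M_+$ and $M_-$. This follows from the Stam and Brascamp–Lieb inequalities. Apply it to $\mu_T$, with $M_-=TA^TA$ and $M_+=(T+K)A^TA$, and to the one-site posteriors. Both $N^{-1}\mathbb E\operatorname{Ent}\mu_T$ and $\mathcal H(T)$ then equal
$$\tfrac12\big\langle\ln\big(2\pi e/[T(1+\lambda)]\big)\big\rangle_\rho+O(1/T)+o(1).$$
Integrating back to time zero gives $N^{-1}\mathbb E\operatorname{Ent}\mu_0\to\mathcal H(0)$. Since $\ln V=\operatorname{Ent}\mu_0-\mu_0(\mathcal U)$, we conclude that $N^{-1}\mathbb E\ln V\to\Phi$.

*Concentration.* By Jensen's inequality, flipping $y_\mu$ lowers $\ln V$ by at most $C(1+m_\mu^*(0)^2)$. The one-sided Efron–Stein inequality gives
$$\operatorname{Var}\ln V\le Cn\big(1+\mathbb E\max_im_i^*(0)^2\big).$$
The last expectation is $o(n)$, by (8) and the bounded fourth moments of $m_i(0)$. This proves sufficiency.

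### 3.5. Necessity of delocalization

Suppose that the formula holds for all regular pairs. Let $X'$ have the singular values of $X$ and satisfy (D). Take $\Lambda=(1,r)$ with $r>0$, and $U_k(x)=\Lambda_kx^2/2-\varepsilon\cos x$ up to normalization, with $\varepsilon$ small. For $x\sim\mathcal N(0,G)$, put $F=\sum_i\cos x_i$. Then $\ln\mathbb Ee^{\varepsilon F}$ agrees for $X$ and $X'$ up to $o(N)$.

As a function of a standard Gaussian vector $W_1$, the sum $F$ satisfies $|\nabla F|^2\le CN$ and $\|\nabla^2F\|\le C$. The Boué–Dupuis formula [20] states that
$$\ln\mathbb Ee^{\varepsilon F}=\sup_{v\text{ adapted}}\mathbb E\Big[\varepsilon F\Big(W_1+\int_0^1v\,dt\Big)-\frac12\int_0^1|v|^2dt\Big].$$
Expand $F$ to first order, with remainder at most $C\int|v|^2$. Optimize over $v$, and use $\operatorname{Var}F=\int_0^1\mathbb E|\mathbb E[\nabla F|\mathcal F_t]|^2dt$. This gives
$$\ln\mathbb Ee^{\varepsilon F}=\varepsilon\,\mathbb EF+\tfrac12\varepsilon^2\operatorname{Var}F+O(|\varepsilon|^3N).$$
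Hence $\mathbb EF$ and $\operatorname{Var}F$ each agree for $X$ and $X'$ up to $o(N)$.

Since $\mathbb EF=\sum_ie^{-G_{ii}/2}$, strict convexity forces $\sum_i(G_{ii}-\chi_i)^2=o(N)$. Consequently
$$\operatorname{Var}F=\sum_{i,j}e^{-(\chi_i+\chi_j)/2}(\cosh G_{ij}-1)+o(N).$$
The diagonal terms, and the quadratic parts of the other terms, are determined by the spectrum up to $o(N)$. What remains is comparable to $\sum_{i\ne j}G_{ij}^4$, which must therefore be $o(N)$.

The blocks of $G$ are $f_r(X^TX)$, $Xf_r(X^TX)$ and $Xf_r(X^TX)X^T$, where $f_r(\lambda)=1/(1+r\lambda)$. The functions $f_r$ span a dense subspace of $C[0,K^2]$, and $\|M\|_4\le\|M\|$. Condition (D) follows. For Gaussian priors, restricting $F$ to the pattern sites gives (D₀). This completes the proof of Theorem 1. ∎

### 3.6. Classification without errors

Put $B=\operatorname{diag}(y)X$. For $z\in\mathbb R^p$, let $z^\downarrow_j$ be its $j$-th largest absolute entry, and define
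$$[z]_q=\Big(p^{-1}\sum_\mu|z_\mu|^q\Big)^{1/q},\qquad[z]_*=\max_j\,(j/p)^{3/5}z_j^\downarrow .$$
Hölder's inequality gives $|z\cdot z'|\le Cp[z]_*[z']_3$. The following lemma is proved in Appendix B.

**Lemma 4.** *Under (H), with probability tending to one, every $\xi\ge0$ satisfies*
$$[\xi]_*\le C\big([\xi]_1+p^{-1/2}|B^T\xi|\big).$$

*Proof of Theorem 2(a).* Suppose first that $\nu$ is not a point mass. As $r$ grows, $\psi$ increases to $c/\alpha>1/2$, and always $S_r<(1-\psi)/\psi$. Thus the left side of the equation in (3) is smaller than the right side at $b=0$. For large $r$ it is larger:

- If $c<\alpha$, then $S_r-(1-\psi)/\psi\to0$, while $\mathbb E(b-g)_+^2>\psi$ at the limiting value $b>0$.
- If $c=\alpha$, then $b\to\infty$. Also $S_r/(1-\psi)^2$ is at least the squared relative standard deviation of $1/(r^{-1}+\lambda)$, which stays bounded away from zero.

A solution with $b>0$ therefore exists.

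On the pattern sites take $\Pi=r\Sigma(I+r\Sigma)^{-1}$, $R=\Pi/\psi-I$, and
$$h=\frac{1-\psi}\psi\,\frac gb,\qquad m=y\max(1,yg/b),\qquad\eta=\frac m\psi-h,\qquad\xi^0=\frac{r(1-\psi)}\psi(1-yg/b)_+ .$$
Set $R$ and $\eta$ to zero on the weight sites. Then $\mathbb E\eta=\mathbb E\eta'=0$ and $S_r\mathbb E\eta'^2=S_r\psi/(1-\psi)<1$. Equation (3) says that $\mathbb Eh^2=S_r\mathbb E\eta^2$. Thus Lemma 3 applies.

With $e=h-R\eta$, we have
$$m=\Pi\eta+\psi e,\qquad y\xi^0=r(\eta-m)=r(I-\Pi)\eta-r\psi e .$$
Let $w_0=rX^T(I-\Pi)\tilde\eta$, so that $Xw_0=\Pi\tilde\eta$. Then $\|w_0-B^T\xi^0\|_2$ and $\|Xw_0-m\|_2$ are $O(\varepsilon)$. Since $\|Xw_0\|_4\le C$, interpolation gives $\|Xw_0-m\|_3=O(\varepsilon^{1/3})$.

Moreover, $y_\mu\xi^0_\mu m_\mu=\xi^0_\mu$, and $N^{-1}\sum\xi^0_\mu\to\mathcal E$ in probability by Proposition 2. Thus, in probability as $N\to\infty$ and then $\varepsilon\to0$,
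$$|w_0|^2/N\to\mathcal E,\qquad|B^T\xi^0|^2/N\to\mathcal E,\qquad[(\mathbf 1-Bw_0)_+]_3\to0. \tag{9}$$
If $\nu=\delta_\lambda$, the same holds with $\xi^0=\mathbf 1/\lambda$ and $w_0=B^T\xi^0$, using Khintchine's inequality for the fourth moments.

For every $\xi\ge0$, we have $p[\xi]_1\le|w_0||B^T\xi|+\xi\cdot(\mathbf 1-Bw_0)_+$. Insert this into Lemma 4 and use (9). With probability tending to one,
$$[\xi]_*\le Cp^{-1/2}|B^T\xi|\qquad\text{for all }\xi\ge0. \tag{10}$$
By convex duality and (10), for any $v\in\mathbb R^p$,
$$\min\{|w|:Bw\ge v\}=\sup_{\xi\ge0}\frac{(\xi\cdot v)_+}{|B^T\xi|}\le C\sqrt p\,[v]_3 .$$
Taking $v=(\mathbf 1-Bw_0)_+$ corrects $w_0$, at negligible cost, to a vector with $Bw\ge\mathbf 1$. Conversely, every such vector has $|w|\ge\sum\xi^0_\mu/|B^T\xi^0|$. Hence $\min\{|w|^2/N:Bw\ge\mathbf 1\}\to\mathcal E$, which proves (a). ∎

*Proof of Theorem 2(b).* Work on the event (10), and let $\mathsf P$ be the product prior.

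*Step 1: dependence on the thresholds.* For $\boldsymbol\kappa\in\mathbb R^p$, put $f(\boldsymbol\kappa)=-\ln\mathsf P(Bw>\boldsymbol\kappa)$. This function is finite, nonnegative and nondecreasing. It is convex by Prékopa's theorem. The function
$$w'\mapsto f(\boldsymbol\kappa+Bw')=-\ln\int_{Bw>\boldsymbol\kappa}\prod_iP(w_i+w_i')\,dw$$
is nonnegative and has Hessian at most $K$. Hence each subgradient $\xi\ge0$ of $f$ satisfies $|B^T\xi|^2\le2Kf$. By (10), $\sqrt{f/N}$ is $C$-Lipschitz for $[\cdot]_3$.

Let $v(w)=(\kappa\mathbf 1-Bw)_+$ be the vector of violations. If $[v]_3\le\delta^2$, then
$$Bw>\boldsymbol\kappa:=\kappa\mathbf 1-\delta(\mathbf 1+\lfloor v/\delta\rfloor).$$
There are at most $\binom{p+\lfloor\delta p\rfloor}p$ such vectors $\boldsymbol\kappa$, each within $\delta+\delta^2$ of $\kappa\mathbf 1$ in $[\cdot]_3$. Therefore
$$\sqrt{-N^{-1}\ln V}\le\sqrt{-N^{-1}\ln\mathsf P([v]_3\le\delta^2)}+\Psi(\delta), \tag{11}$$
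where $\Psi$ is finite, independent of $N$, and tends to zero with $\delta$.

Under the prior, $[v]_3$ has bounded mean. A large $\delta$ in (11) thus gives $\ln V\ge-CN$. Let $V_\varsigma$ and $\Phi_\varsigma$ correspond to $\mathcal I_\varsigma$. Since $V\le V_\varsigma$, Theorem 1 shows that $\Phi_\varsigma$ decreases to a finite limit $\Phi_0$ as $\varsigma\downarrow0$. This limit is an asymptotic upper bound for $N^{-1}\ln V$.

*Step 2: compactness.* The bounds $1/K\le\Lambda_1\le K$ and $a_2\ge K^{-3}$ do not involve the activation. From (5),
$$\Phi_\varsigma\le C-\tfrac12\langle\ln(\Lambda_1+\Lambda_2\lambda)\rangle_\rho-\mathbb E\pi_1(U_1).$$
Hence $\Lambda_2$ and $\mathbb Em_1^2$ are bounded uniformly in $\varsigma$. So are $a$, $s_1=\mathbb E(u_1+a_1m_1)^2$ and $\mathbb E\eta_1^2$. The entry $S_{12}=\chi_1^{-2}\langle\lambda/(\Lambda_1+\Lambda_2\lambda)^2\rangle_\rho$ is bounded below. Therefore (1) bounds $\mathbb E\eta_2^2$, and then $s_2$.

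Since $0\le\phi_2''\le1/a_2$, dominated convergence passes (1) and (2) to every limit point, with value $\Phi_0$. These bounds also give $\|m(0)\|_4\le C$ uniformly in $\varsigma$.

*Step 3: the lower bound.* Fix $\varsigma$ and use the coupling of section 3.4. Put
$$\tilde m=G\tilde\eta=\chi(\tilde\eta+R\tilde\eta)\in L .$$
By Lemma 3, interpolation and (8), we can make $\|\tilde m-m(0)\|_{7/2}$ and $\|\tilde m-m^*(0)\|_2$ arbitrarily small.

Draw $Aw$ from $\mu_0$, and set $Aw'=Aw-m^*(0)+\tilde m$. Strong log-concavity of the prior bounds the centred fourth moments under $\mu_0$ uniformly in $\varsigma$. Thus $\|v(w')\|_{7/2}\le C$. Nonnegativity of relative entropy gives $\mu_0(|v|^2)\le-\varsigma\ln V_\varsigma$, so $\|v(w')\|_2\le C\sqrt\varsigma$. It follows that $\|v(w')\|_3\to0$ as $\varsigma\to0$.

Fix $\delta>0$ and take $\varsigma$ small. By Markov's inequality, outside an event of arbitrarily small probability, the set
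$$\{w:[v(w')]_3\le\delta^2,\ |w|\le C_\varsigma\sqrt N\}$$
has $\mu_0$-measure at least $1/2$. Its prior measure is then at least $V_\varsigma/2$. On this set, the shift from $w$ to $w'$ changes the logarithm of the prior density by an arbitrarily small multiple of $N$. Inserting this into (11) and letting $\delta\to0$ gives the lower bound $\Phi_0$. ∎

## 4. Examples

### 4.1. Haar and independent Gaussian patterns

Rotate $X$ on both sides by independent Haar matrices. By concentration on the sphere, almost surely all entries of the matrices in (D) are $O(\sqrt{\ln N/N})$, apart from an $o(1)$ multiple of the identity. Their squared entries sum to $O(N)$, so (D) holds. Rotating only on the right has this effect on the second and third matrices and preserves $\Sigma$. This justifies the reduction in section 3.1.

For small $\lambda_0>0$, the projection of $\Sigma$ onto the eigenvalues above $\lambda_0$ is uniformly distributed and has rank proportional to $p$. The restricted isometry property of random projections gives (H)(ii). Both theorems thus cover the ensemble of [1].

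For independent Gaussian entries, the Marchenko–Pastur law gives $S_r=\alpha(1-\psi)^2/(1-\alpha\psi^2)$. Then (3) reduces to Gardner's relation $\alpha\,\mathbb E(b-g)_+^2=1$, with margin $b$.

### 4.2. Tight frames vs. spherical weights

Suppose that $X$ has unit rows, that $X^TX=\alpha I$ with $1<\alpha<2$, and that distinct rows have inner products $O(p^{-1/2})$. Since $\Sigma^j=\alpha^{j-1}\Sigma$, conditions (D₀) and (H)(i) hold. The solid angle of the error-free solutions is therefore given by (2).

Here $S_r=\alpha-1$, and the maximal margin $\kappa_*$ is determined by
$$(\alpha-1)\big[\mathbb E(b-g)_+^2-\psi^2\big]=(1-\psi)^2,\qquad\kappa_*^{-2}=\frac{\alpha(1-\psi)\,\mathbb E(b-g)_+}{b(1-\alpha\psi)},$$
where $\psi=\mathbb P(g<b)$.

For an explicit instance, take three mutually unbiased bases of $\mathbb R^{4^j}$, with joint Gram matrix $\Gamma$. Set $\Sigma=\frac32(I-\Gamma/3)$, so that $\alpha=3/2$. Numerically, $\kappa_*\approx0.29$, compared with about $0.19$ for independent patterns.

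### 4.3. Orthogonal patterns vs. binary weights

Log-concavity of the prior cannot simply be dropped. The obstruction is a crystalline state of the kind studied in [21].

Let $X$ be a tensor power of $\frac12\mathbf 1\mathbf 1^T-I_4$. This matrix is orthogonal, satisfies (D), and has $X\mathbf 1=\mathbf 1$. Take uniform binary weights and $\mathcal I(x)=e^{-t(|x|-1)_+^2}$. The weight vector $\mathbf 1$ shows that $V\ge2^{-N}$ for every $t$.

For a Haar orthogonal matrix, $x=Xw$ is uniform on the sphere of radius $\sqrt N$. If $\sum(|x_\mu|-1)_+^2\le\varepsilon^2N$, then $\sum(|x_\mu|-1)^2\le2\varepsilon N$. This has probability at most $2^N(C\sqrt\varepsilon)^{N-1}$. Hence $\mathbb EV\le4^{-N}$ for large $t$ and $N$. The two sequences have the same spectrum and both satisfy (D), but their free energies differ.

## 5. Summary

For regular log-concave perceptrons with random labels, condition (D) characterizes the deterministic pattern matrices that obey the formula of Shinzato and Kabashima. Under (H), the formula extends to error-free classification for all $\alpha<2c$, and (3) gives the maximal margin. The proof couples exact one-site processes through the given matrix and compares them with the true Gibbs measure by convexity.

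We have not treated activations that fail to be log-concave, for which [6] covers the Haar ensemble with spherical weights. Nor do we prove the value $0.940$ proposed in [1] for binary weights and random orthogonal patterns.

## Appendix A. Proof of Proposition 2

Call a sequence of random matrices *flat* if its operator norms are bounded by a constant and $\|\cdot\|_4\to0$. By (D) and polynomial approximation, $M-\overline M$ is flat for every $M\in\mathcal A$. We use the inequality $\|M\|_4^2\le C\|M\|_2$ for matrices of bounded operator norm.

Call a sequence of random vectors *tame* if, for every $\varepsilon>0$, it is within $\varepsilon$ in $\|\cdot\|_2$ of a sequence $F_N(g)$. Here $g$ is a finite standard Gaussian vector of normalized increments of $(\beta,\beta')$. The Lipschitz constants of $F_N$ and $\max_i|\mathbb EF_{N,i}|$ must be bounded in $N$. We identify vectors with diagonal matrices.

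Tameness is preserved by sums, by $\|\cdot\|_2$-limits and by coordinatewise Lipschitz maps. It is preserved by multiplication with a bounded tame vector: the approximants have bounded fourth moments and may be clipped. A deterministic matrix of bounded norm maps centred tame vectors to centred tame vectors. Class averages of tame vectors concentrate, by the Gaussian Poincaré inequality.

A *word* is a product $W=R_0D_1R_1\cdots D_lR_l$, with $l\ge0$. The $R_j$ are deterministic and flat. The $D_j$ are diagonal, bounded, centred and tame.

**Lemma A.1.** *Every word is flat.*

*Proof.* After approximating, clipping and recentring, we may assume that the $D_j$ are Lipschitz functions of $g$. We use induction on $l$. Write $W=W_j^-D_jW_j^+$, where the $W_j^\pm$ are shorter words. For a deterministic vector $v$, the chain rule gives
$$|\nabla(Wv)_i|^2\le C\sum_{j,i'}(W_j^-)_{ii'}^2\,(W_j^+v)_{i'}^2. \tag{A.1}$$
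Take $v$ to be a coordinate vector. Apply the Gaussian inequality $\mathbb E(f-\mathbb Ef)^4\le C\,\mathbb E|\nabla f|^4$, then Cauchy–Schwarz in $i'$, and sum over all entries. The rows and columns of $W_j^+$ have bounded norm, so
$$\|W-\mathbb EW\|_4^4\le C\sum_j\|W_j^-\|_4^4\to0 .$$

For the mean, write $W=R_0D_1W'$. As $D_1$ is centred, (A.1) for $W'$ gives, for every unit vector $v$,
$$|\mathbb E[D_{1,i}(W'v)_i]|^2\le C\operatorname{Var}(W'v)_i\le C\sum_j\mathbb E\max_{i'}(W_j'^-)_{ii'}^2 .$$
This bounds the squared norm of row $i$ of $\mathbb E[D_1W']$. Averaging over $i$ gives $\|\mathbb EW\|_2^2\le C\sum_j\|W_j'^-\|_4^2\to0$. ∎

**Lemma A.2.** *Let $R\in\mathcal A$ with $\overline R=0$. Let $D,J$ be bounded tame diagonal matrices whose entries have laws depending only on the class, with $\mathbb ED=0$ and $\mathbb ED^2=\theta$. Put*
$$W_l=\sum_{j<l}(RD)^jRJ,\qquad v_j=(S\theta)^jS\,\mathbb EJ^2 .$$
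*Then $W_l$ and $W_lW_l^T-\sum_{j<l}v_j$ are flat, and $\|(RD)^lRJ\|_2^2\le\max v_l$.*

*Proof.* Flatness of $W_l$ follows from Lemma A.1. Let $F$ be bounded, diagonal and tame, with mean constant on each class. Splitting off its mean shows that $RFR^T$ is $S\,\mathbb EF$ plus two words.

Let $Q_j=(RD)^jRJ^2R^T(DR^T)^j$. Since $Q_{j+1}=RDQ_jDR^T$, induction shows that $Q_j$ is $v_j$ plus a sum of words. The other terms of $W_lW_l^T$ are $(RD)^{j'}Q_j$ with $j'\ge1$, and their transposes. Each is a sum of words and of a word times $Dv_j$, and is therefore flat. Taking the trace of $Q_l$ gives the last claim. ∎

*Construction of $\gamma$.* Outside $I$, put $d\gamma=d\beta'$. Partition $I$ into short steps. Fix $\delta>0$, and choose $l$ with $q^l\le\delta^2$. We proceed step by step, keeping every value $\gamma(t)$ tame and property 1 in force.

At the start of a step, $D$ and $J$ are fixed square-integrable functionals of the Brownian paths $(\beta_i,\gamma_i)$. They can be approximated in $L^2$ by Lipschitz functions of finitely many path values, so they are tame. Let $\tilde J$ be $J$ clipped at $\pm1/\delta$, and form $W=W_l$ from $R,D,\tilde J$ at that time. By (6), the pair $v=\sum_{j<l}v_j$ satisfies $0\le\sigma^2-v\le C\delta^2$.

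Let $W^\circ$ be $W$ with its diagonal removed, and put $d_i^2=\delta^2+\sum_j(W^\circ_{ij})^2$. During the step, define
$$d\gamma_i=d_i^{-1}\big((W^\circ d\beta)_i+\delta\,d\beta_i'\big).$$
The coefficient vector has unit length and no $\beta_i$ component. Lévy's characterization gives property 1.

By Lemma A.2, $d_i^2-v_i-\delta^2$ and the diagonal of $W$ tend to zero in $\|\cdot\|_2$. The increments of $\gamma$ are therefore asymptotic to
$$(v+\delta^2)^{-1/2}(W\Delta\beta+\delta\,\Delta\beta').$$
This vector is tame, because every partial product in $W\Delta\beta$ is centred. The induction continues, and property 3 follows as well.

The coefficient matrices of $\sigma\,d\gamma$ and $W\,d\beta$ differ by $O(\delta)$ in $\|\cdot\|_2$ at the start of the step. In addition,
$$W-R(DW+\tilde J)=-(RD)^lR\tilde J$$
and $J-\tilde J$ are $O(\delta)$ in this norm. Freezing $R,\sigma,D,J$ during a step adds an error that vanishes with the mesh, since the coefficient rows of $d\gamma$ have unit length. Itô's isometry now gives property 2.

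For property 4, sum over the steps in $I'$ and put
$$\tilde\eta=\sum(DW_l+\tilde J)\Delta\beta,\qquad\text{so that}\qquad R\tilde\eta=\sum W_{l+1}\Delta\beta .$$
The preceding estimates give the $\|\cdot\|_2$ bound. The row norms of $W_l$ and $W_{l+1}$ are bounded in $N$. By Lemma A.2 they converge, in mean over the sites, to constants at most $\sigma$. The Burkholder–Davis–Gundy and Minkowski inequalities give the $\|\cdot\|_4$ bound. ∎

## Appendix B. Proof of Lemma 4

Put $z=y\xi$, so that $y_\mu z_\mu\ge0$ and $X^Tz=B^T\xi$.

Under (H)(ii), separate the $\lfloor p/K\rfloor$ largest entries of $z$. The other entries are at most $K[z]_1$ in modulus. Hence $[z]_*\le[z]_2\le C([z]_1+p^{-1/2}|X^Tz|)$.

Assume (H)(i). Suppose that $[z]_*=1$ and $[z]_1+p^{-1/2}|X^Tz|\le\delta$. We show that, for a small constant $\delta$, such a vector exists with probability tending to zero.

Let the maximum defining $[z]_*$ be attained at $j=sp$, and put $\tau=z_j^\downarrow=s^{-3/5}$. Then $s^{2/5}\le\delta$. For a large fixed integer $l$, let $z'$ retain the $lj$ largest entries of $z$, and let $z''=z-z'$. From $z_i^\downarrow\le(p/i)^{3/5}$ we obtain
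$$|z''|^2\le5l^{-1/5}j\tau^2,\qquad\sum_\mu|z'_\mu|\le\tfrac52l^{2/5}j\tau .$$
Also $|\Sigma z|^2\le K^2\delta^2p\le K^2\delta^2j\tau^2$.

Split $\Sigma=\Sigma^d+\Sigma^\circ$ into diagonal and off-diagonal parts. Then
$$\Sigma^dz=-\Sigma^\circ z'+(\Sigma z-\Sigma^\circ z'').$$
Choose $l$ large and then $\delta$ small. The last bracket then has at most $j/20$ entries exceeding $\tau/(6K)$ in modulus. The left side has at least $j$ entries of modulus at least $\tau/K$. Every entry of $\Sigma^\circ z'$ is at most $C_lj\tau/\sqrt p$ in modulus, so $j\ge c_l\sqrt p$.

Sample $M=\lceil\sqrt s\,j\rceil$ indices $\mu_1,\dots,\mu_M$ independently, with probabilities proportional to $|z'_\mu|$. With $\mathbf e_\mu$ the coordinate vectors, set
$$\hat z=-\frac{\sum_\mu|z'_\mu|}M\sum_{i=1}^M\operatorname{sgn}(z'_{\mu_i})\,\Sigma^\circ\mathbf e_{\mu_i}.$$
Its mean is $-\Sigma^\circ z'$. By Hoeffding's inequality, each coordinate deviates from its mean by more than $\tau/(6K)$ with probability at most
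$$2e^{-c_lMp/j^2}\le2e^{-c_l/\sqrt s}\le s/20,$$
provided $\delta$ is small. Some sample therefore has $|\hat z_\mu-\Sigma_{\mu\mu}z_\mu|\le\tau/(3K)$ outside at most $j/10$ coordinates.

For this sample, the $\lceil9j/10\rceil$ largest entries of $\hat z$ have modulus at least $2\tau/(3K)$. All but at most $j/10$ of them have sign $y_\mu$. Their positions and signs depend only on $j$ and the multiset of signed indices, with ties broken by a fixed rule.

For a fixed multiset, this agreement with the labels has probability at most $e^{-j/5}$, again by Hoeffding's inequality. Since $j\ge c_l\sqrt p$, we have $M\le2\sqrt s\,j$ for large $p$. The number of multisets is thus at most $(3ep/M)^M\le e^{j/10}$ when $\delta$ is small. A union bound over $j\ge c_l\sqrt p$ completes the proof. ∎
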